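# The Sequential Barycenter Array of the Dirichlet Process: Exact Law, Characterization, and Doubly Exponential Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random sequential barycenter arrays (SBA) are used in place of the Dirichlet process when the mean of a random probability measure must be controlled. A Dirichlet process has an SBA of its own, and this paper determines it. The array is a branching Markov chain with an explicit transition density. Starting the chain from a prescribed value gives the Dirichlet process conditioned on its mean. One conditional independence property of the array characterizes the Dirichlet process among species sampling processes with infinitely many atoms. We then find the almost sure rate of the level $n$ SBA approximation. Its Wasserstein error is $\exp\{-e^{(\rho+o(1))n}\}$, where $\rho=0.1873\ldots$ does not depend on the base measure, the prescribed mean, or the order of the distance. Only $\varphi^{n+o(n)}$ of its $2^n$ atoms have weight at least $\exp\{-e^{5n}\}$, where $\varphi$ is the golden ratio. Both constants come from a random binary search tree whose edges have length one or two.

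*Keywords:* Dirichlet means; Mean constraints; Neutrality; Random binary search trees; Wasserstein distance.

## 1 Introduction

Consider a Bayesian mixture model with density

$$f(y\mid G)=\int_\Theta k(y\mid\theta)\,G(d\theta),$$

where $\theta$ is the mean of the kernel. Prior information or an identifiability constraint on the mean of the data becomes a condition on the mean of $G$. The usual prior for $G$ is the Dirichlet process (Ferguson, 1973), under which this mean has a complicated law (Cifarelli and Regazzini, 1990).

Several methods give control over the mean. Kessler et al. (2015) replace its marginal law by one that is absolutely continuous with respect to the original. Gaffi et al. (2025) choose the base measure so as to induce a given law. Lee et al. (2025) define conditional Dirichlet processes by disintegration and prove that they are conjugate.

Hill and Monticino (1998) take a different route. They draw the mean, then the conditional means on its two sides, and so on. These numbers form the *sequential barycenter array* (SBA) of $G$. Jara and Sing-Long (2025) stop the construction at level $n$, which gives a measure $G^{(n)}$ with $2^n$ atoms and the same mean as $G$. They prove convergence and support results, and they compare the resulting mixtures numerically with Dirichlet process mixtures.

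That comparison treats the two constructions as alternatives. Here we ask how they are related: what is the SBA of a Dirichlet process, and how many of its rows are needed to recover the process? To our knowledge, neither question has been considered. The difficulty is that every cut depends on the whole measure being cut, so the independence properties of the Dirichlet process on fixed partitions do not apply directly.

We obtain three groups of results. First, we compute the joint law of all the rows, for any prescribed law of the mean, including a point mass. Second, we show that a conditional independence built into SBA priors singles out the Dirichlet process among species sampling processes. The classical characterizations by neutrality (Fabius, 1973; Doksum, 1974) concern fixed partitions, whereas ours uses one cut, located at the random mean. Third, we determine the rate at which $G^{(n)}$ approaches $G$ and count its non-negligible atoms.

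Recursive splitting at the mean goes back to Dubins (1968) and Simons (1970). The error bounds that we know of (Zhang et al., 2024; Bilgin et al., 2025) cover general measures and are geometric in $n$. For the Dirichlet process we prove a doubly exponential rate, with matching upper and lower bounds. The proof reduces the array to a binary search tree with weighted edges. The height of that tree is then found by the branching random walk method of Biggins (1977) and Devroye (1986), which Broutin et al. (2008) develop for general weighted trees.

Section 2 fixes the notation. Section 3 gives the law of the array and the characterization, and Section 4 the approximation results. Section 5 closes with some remarks. All proofs are in the Appendix, which begins with the known facts that they use.

## 2 The SBA Construction

### 2.1 SBA definition

Let $\Theta\subseteq\mathbb R$ be an open interval. Let $G$ be a probability measure on $\Theta$ with finite first moment that charges every open subinterval. The barycenter of an interval $I$ is $b_G(I)=\int_I\theta\,dG(\theta)/G(I)$.

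**Definition 1.** Put $\Theta_{0,1}=\Theta$. Given the level $n$ *cells* $\Theta_{n,l}$, $l=1,\ldots,2^n$, let

$$\mu_{n+1,2l-1}=b_G(\Theta_{n,l}),\qquad \Theta_{n+1,2l-1}=\Theta_{n,l}\cap(-\infty,\mu_{n+1,2l-1}],\qquad \Theta_{n+1,2l}=\Theta_{n,l}\cap(\mu_{n+1,2l-1},\infty).$$

With the inherited entries $\mu_{n+1,2l}=\mu_{n,l}$, the array $\{\mu_{j,l}\}$ is the SBA of $G$. The level $n$ SBA approximation of $G$ is

$$G^{(n)}=\sum_{l=1}^{2^n}G(\Theta_{n,l})\,\delta_{\mu_{n+1,2l-1}}.$$

**Property 1 (Hill and Monticino, 1998).** *The SBA determines $G$, and its first $n+1$ rows determine $G^{(n)}$.*

### 2.2 Random SBA

We say that a random $G$ has an *independent SBA* if, given the earlier rows, the new entries $\mu_{j,2l-1}$ of each row are independent, and the law of each depends only on $(j,l)$ and on its two neighbors. This covers the prior of Hill and Monticino (1998) and the sampling rule of Jara and Sing-Long (2025) continued through all rows.

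We write $\mathrm{DP}(\alpha)$ for the law of the Dirichlet process with finite parameter measure $\alpha$, and put $a=\alpha(\Theta)$. The following condition is in force throughout.

**Assumption A.** The measure $\alpha$ has a bounded and strictly positive density on $\Theta$, and $\int|\theta|^\gamma\,\alpha(d\theta)<\infty$ for some $\gamma>0$.

Uniform, normal and Cauchy base measures qualify. The assumption is inherited by the restriction of $\alpha$ to the interior of a subinterval. It implies that $G\sim\mathrm{DP}(\alpha)$ almost surely has moments of all orders and charges every open subinterval.

## 3 The SBA of the Dirichlet process

### 3.1 Dirichlet processes with a prescribed mean

To obtain a measure with mean $x$, we balance two independent Dirichlet processes, one on each side of $x$, and tilt their joint law.

**Definition 2.** For $x\in\Theta$, let $\alpha_-$ and $\alpha_+$ be the restrictions of $\alpha$ to $(-\infty,x]$ and $(x,\infty)$, with masses $a_-$ and $a_+$. Let $G_\pm\sim\mathrm{DP}(\alpha_\pm)$ be independent, with means $m_\pm$, and put

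$$\omega=\frac{m_+-x}{m_+-m_-},\qquad K_\alpha(m_-,x,m_+)=\frac{(m_+-x)^{a_--1}(x-m_-)^{a_+-1}}{B(a_-,a_+)\,(m_+-m_-)^{a-1}},$$

where $B$ is the beta function. Let $f_\alpha(x)=\mathbb E\,K_\alpha(m_-,x,m_+)$. The law $\mathrm{DP}(\alpha\mid x)$ assigns to a bounded measurable function $\Phi$ the expectation

$$\frac{1}{f_\alpha(x)}\,\mathbb E\big[K_\alpha(m_-,x,m_+)\,\Phi(\omega G_-+(1-\omega)G_+)\big].$$

For a probability measure $H$ on $\Theta$, let $\mathrm{DP}(\alpha,H)=\int\mathrm{DP}(\alpha\mid x)\,H(dx)$.

Under $\mathrm{DP}(\alpha\mid x)$ the mean equals $x$, so under $\mathrm{DP}(\alpha,H)$ it has law $H$. The next lemma, proved in Appendix B.1, justifies the notation.

**Lemma 1.** *The function $f_\alpha$ is positive, finite and continuous on $\Theta$, the map $x\mapsto\mathrm{DP}(\alpha\mid x)$ is weakly continuous, and*

$$\mathrm{DP}(\alpha)=\int_\Theta\mathrm{DP}(\alpha\mid x)\,f_\alpha(x)\,dx.$$

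Hence $f_\alpha$ is the density of the Dirichlet mean, and $\mathrm{DP}(\alpha\mid x)$ is the unique continuous version of the conditional law given the mean. The ordinary Dirichlet process corresponds to $H(dx)=f_\alpha(x)dx$, and a hard constraint to $H=\delta_x$.

### 3.2 The law of the array

The family in Definition 2 is closed under cutting at the mean. Write $\alpha_{n,l}$ for the restriction of $\alpha$ to $\Theta_{n,l}$. Appendix B.2 contains the proof of the following result.

**Theorem 1.** *Let $G\sim\mathrm{DP}(\alpha,H)$ and $n\ge0$. Conditionally on the first $n+1$ rows of the SBA, the following hold.*

*(i) The measures $G(\cdot\mid\Theta_{n,l})$, $l=1,\ldots,2^n$, are independent, with laws $\mathrm{DP}(\alpha_{n,l}\mid\mu_{n+1,2l-1})$.*

*(ii) The pairs $(\mu_{n+2,4l-3},\mu_{n+2,4l-1})$ are independent. With $x=\mu_{n+1,2l-1}$, the $l$th pair has density*

$$(m_-,m_+)\mapsto K_{\alpha_{n,l}}(m_-,x,m_+)\,\frac{f_{\alpha_{n+1,2l-1}}(m_-)\,f_{\alpha_{n+1,2l}}(m_+)}{f_{\alpha_{n,l}}(x)}\tag{1}$$

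*on $\Theta_{n+1,2l-1}\times\Theta_{n+1,2l}$.*

*(iii) The two members of the $l$th pair are independent if and only if $\alpha(\Theta_{n,l})=1$.*

The Dirichlet process is therefore an SBA prior in which barycenters are drawn in pairs. The two members of a pair interact only through the factor $(m_+-m_-)^{1-\alpha(\Theta_{n,l})}$.

As a check, take $a=1$, so that $K_\alpha$ factorizes. The Cifarelli–Regazzini identity $\mathbb E|x-m_\pm|^{-a_\pm}=\exp\{-\int\log|x-\theta|\,\alpha_\pm(d\theta)\}$ then gives

$$f_\alpha(x)=\frac{\sin(\pi a_-)}{\pi}\exp\Big\{-\int\log|x-\theta|\,\alpha(d\theta)\Big\},$$

which is the density found by Cifarelli and Regazzini (1990).

### 3.3 A characterization

**Definition 3.** A random probability measure $G$ is *barycentrically neutral* if $G(\cdot\mid\Theta_{1,1})$ and $G(\cdot\mid\Theta_{1,2})$ are conditionally independent given $(\mu_{1,1},\mu_{2,1})$.

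By a *species sampling process* we mean $G=\sum_{i\ge1}w_i\delta_{X_i}$, where $w_1\ge w_2\ge\cdots>0$ are random weights with sum one and the $X_i$ are i.i.d. from $P_0$, independently of the weights. We assume that $P_0$ satisfies Assumption A and that $G$ has a finite first moment almost surely. Nothing else is assumed about the weights. The next two results are proved in Appendix B.3.

**Theorem 2.** *A species sampling process is barycentrically neutral if and only if its law is $\mathrm{DP}(aP_0)$ for some $a>0$.*

**Corollary 1.** *No species sampling process has an independent SBA.*

## 4 Discrete SBA approximations of the Dirichlet process

### 4.1 The rate of convergence

Define

$$z(s)=\frac{\sqrt{(s+1)(3s+5)}-(s+1)}{2},\qquad \rho=\max_{s>0}\frac{\log z(s)}{s}.\tag{2}$$

The maximum is attained at $s^*\approx3.6$, and $\rho=0.1873\ldots$. Let $W_p$ be the Wasserstein distance of order $p$. The following theorem and its corollary are proved in Appendices C.1–C.5.

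**Theorem 3.** *Let $G\sim\mathrm{DP}(\alpha,H)$, for any $H$, and let $p\in[1,\infty)$. Then, almost surely,*

$$\lim_{n\to\infty}\frac1n\log\log\frac{1}{W_p(G,G^{(n)})}=\rho .$$

In terms of the number $m=2^n$ of atoms, the error is $\exp\{-m^{0.270\ldots+o(1)}\}$. By comparison, a measure with a bounded density cannot be approximated by $m$ atoms with error of smaller order than $1/m$.

The same constant gives the depth needed for a sample. Let $\theta_1,\theta_2,\ldots$ be i.i.d. from $G$, given $G$. Replacing each $\theta_i$ by the barycenter of its level $n$ cell yields a sample from $G^{(n)}$.

**Corollary 2.** *Let $n_N$ be the least level at which this replacement leaves the pattern of ties among $\theta_1,\ldots,\theta_N$ unchanged. Then $n_N/\log\log N\to1/\rho\approx5.34$ almost surely.*

### 4.2 The effective number of atoms

Most atoms of $G^{(n)}$ are far lighter than the error in Theorem 3. Let $\varphi=(1+\sqrt5)/2$, and note that $\varphi=1/z(0)$. Appendix C.6 proves the following count.

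**Theorem 4.** *Let $G\sim\mathrm{DP}(\alpha,H)$, for any $H$, and let $t_n\ge e^{5n}$ satisfy $\log\log t_n=o(n)$. Almost surely, the number of atoms of $G^{(n)}$ with weight at least $e^{-t_n}$ is $\varphi^{n+o(n)}$.*

Informally, both theorems have the same cause. A small cell is dominated by its heaviest atom. The barycenter lies next to this atom, on the side of the second heaviest. One cut therefore detaches that side from the dominant atom, while the opposite side needs a second cut. The array behaves like a binary search tree in which each node has one edge of length one and one of length two.

## 5 Concluding remarks

The Dirichlet process, with or without a constraint on its mean, can be generated one row of barycenters at a time. Truncating the array preserves the mean exactly, and a depth of order $\log\log N$ reproduces the clustering of $N$ draws.

The results of Section 4 are first order asymptotics under the prior, and they do not give numerical bounds at the small depths used in applications. We have also not studied the cost of sampling from (1). Theorem 4 suggests that an implementation should refine only those cells that carry appreciable mass. For Pitman–Yor processes with a positive discount the weights decay polynomially, so the argument of Appendix C does not apply, and we do not know the exact rate.

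# Appendix

## A Preliminaries

We use four known facts.

**(P1)** (Ferguson, 1973.) Let $G\sim\mathrm{DP}(\alpha)$, and let $A_1,\ldots,A_k$ be a fixed partition into sets of positive mass. Then $(G(A_i))_i$ is Dirichlet with parameters $(\alpha(A_i))_i$, each $G(\cdot\mid A_i)$ has law $\mathrm{DP}(\alpha|_{A_i})$, and these $k+1$ objects are independent.

**(P2)** (Sethuraman, 1994.) The weights $V_j\prod_{i<j}(1-V_i)$, with $V_j$ i.i.d. $\mathrm{Beta}(1,a)$, placed at independent locations drawn from $\alpha/a$, give a measure with law $\mathrm{DP}(\alpha)$.

**(P3)** (Ferguson and Klass, 1972.) Let $\{(X_i,T_i)\}$ be a Poisson process on $\Theta\times(0,\infty)$ with intensity $\alpha(dx)\,dt$, and define $s_i$ by $\int_{s_i}^\infty y^{-1}e^{-y}dy=T_i$. The normalization of $\sum_i s_i\delta_{X_i}$ has law $\mathrm{DP}(\alpha)$.

**(P4)** (McCloskey's theorem; see Pitman, 1996.) Suppose that the size-biased permutation of a random discrete distribution has the form $V_j\prod_{i<j}(1-V_i)$ with $V_j$ i.i.d. in $(0,1)$. Then $V_j\sim\mathrm{Beta}(1,a)$ for some $a>0$.

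We write $\beta_{b,c}$ for the $\mathrm{Beta}(b,c)$ density, extended by zero outside $(0,1)$.

## B Proofs for the Results of Section 3

### B.1 Proof of Lemma 1

Fix $y\in\Theta$, and define $a_\pm,G_\pm,m_\pm$ by cutting at $y$ instead of $x$. Keep $\omega=(m_+-x)/(m_+-m_-)$, and for $\Phi\ge0$ put

$$\Lambda^y_x(\Phi)=\mathbb E\Big[\frac{\beta_{a_-,a_+}(\omega)}{m_+-m_-}\,\Phi(\omega G_-+(1-\omega)G_+)\Big].\tag{B.1}$$

By (P1) and the change of variable from $x$ to $\omega$, we have $\int_\Theta\Lambda_x^y\,dx=\mathrm{DP}(\alpha)$. When $y=x$, the weight in (B.1) is $K_\alpha$. We must show that $\Lambda^y_x$ does not depend on $y$, for every $x$.

Let $y<y'$. These points cut $\Theta$ into three intervals, with masses $a_1,a_2,a_3$. Condition on the three normalized restrictions $G_1,G_2,G_3$, whose means satisfy $m_1<m_2<m_3$. By (P1), the conditional version of $\Lambda^y_x$ is the image under $q\mapsto\sum q_iG_i$ of the measure on the open simplex given by

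$$\lambda_x(\chi)=\int_0^1\beta_{a_2,a_3}(r)\,\frac{\beta_{a_1,a_2+a_3}(\omega)}{m_+-m_1}\,\chi\big(\omega,(1-\omega)r,(1-\omega)(1-r)\big)\,dr .$$

Here $m_+=rm_2+(1-r)m_3$ and $\omega=(m_+-x)/(m_+-m_1)$. Grouping the first two intervals instead gives the corresponding measure $\lambda'_x$ for $\Lambda_x^{y'}$.

Let $\chi$ be continuous with compact support in the open simplex. Then $\lambda_x(\chi)$ and $\lambda'_x(\chi)$ are continuous in $x$. Both are Lebesgue densities of $A\mapsto\mathbb E[\chi(q);\sum q_im_i\in A]$, where $q$ is Dirichlet with parameters $(a_1,a_2,a_3)$. They therefore agree at every $x$. Hence $\lambda_x=\lambda_x'$ and $\Lambda_x^y=\Lambda_x^{y'}$.

It remains to prove finiteness and continuity. Under Assumption A, a Dirichlet mean has a bounded density. Indeed, given everything except the location of the largest weight $w_{\max}$, its density is at most $C/w_{\max}$. This is integrable because (P2) gives $\mathbb P(w_{\max}<\varepsilon)\le\mathbb P(V_1<\varepsilon,V_2<2\varepsilon)=O(\varepsilon^2)$.

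Keep $y$ fixed, and put $d_\pm=|m_\pm-x|$ and $c=\min\{a_-,a_+,1/2\}$. The weight in (B.1) vanishes unless $0<\omega<1$, and then it is at most

$$C\,\frac{(\omega(1-\omega))^{c-1}}{d_-+d_+}\le2C\,\big(d_-^{\,c-1}d_+^{-c}+d_+^{\,c-1}d_-^{-c}\big).$$

Since $m_-$ and $m_+$ are independent with bounded densities, the right side is bounded in $L^{1+c}$ uniformly in $x$. For bounded continuous $\Phi$, the integrand in (B.1) is almost surely continuous at any given $x$. Uniform integrability shows that $\Lambda_x^y(\Phi)$ is finite and continuous in $x$. Finally, $f_\alpha(x)>0$ because $K_\alpha>0$. $\square$

### B.2 Proof of Theorem 1

Under $\mathrm{DP}(\alpha\mid x)$ the first cut is at $x$, and the two normalized restrictions have joint law

$$f_\alpha(x)^{-1}K_\alpha(m_-,x,m_+)\,\mathrm{DP}(\alpha_-)(dG_-)\,\mathrm{DP}(\alpha_+)(dG_+).$$

By Lemma 1, applied to $\alpha_-$ and to $\alpha_+$, the law of $(m_-,m_+,G_-,G_+)$ is

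$$\frac{K_\alpha(m_-,x,m_+)f_{\alpha_-}(m_-)f_{\alpha_+}(m_+)}{f_\alpha(x)}\,dm_-\,dm_+\;\mathrm{DP}(\alpha_-\mid m_-)(dG_-)\,\mathrm{DP}(\alpha_+\mid m_+)(dG_+).$$

Part (i) holds for $n=0$ by definition. If it holds for $n$, applying this formula in each level $n$ cell gives (ii) for $n$ and (i) for $n+1$.

For (iii), the density (1) is the product of a positive function of $m_-$, a positive function of $m_+$, and $(m_+-m_-)^{1-\alpha(\Theta_{n,l})}$. The logarithm of the last factor has zero mixed derivative exactly when $\alpha(\Theta_{n,l})=1$. $\square$

### B.3 Proof of Theorem 2 and Corollary 1

Let $G$ be a Dirichlet process. By Theorem 1(i), given the first two rows and $G(\cdot\mid\Theta_{1,2})$, the law of $G(\cdot\mid\Theta_{1,1})$ is $\mathrm{DP}(\alpha_{1,1}\mid\mu_{2,1})$. This depends only on $(\mu_{1,1},\mu_{2,1})$, so $G$ is barycentrically neutral.

Conversely, let $G$ be a barycentrically neutral species sampling process. For a set $S$ of indices, write

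$$\omega=\sum_{i\in S}w_i,\qquad \bar w=(w_i/\omega)_{i\in S},\qquad w^+=(w_i)_{i\notin S},$$

and regard $\bar w$ and $w^+$ as decreasing sequences. Note that $\omega$ is a function of $w^+$. Let $\Pi_q$ be the law of $(\bar w,w^+)$ when each index is put in $S$ independently with probability $q$.

*Step 1: the cut at the mean.* Take $S=\{i:X_i\le\mu_{1,1}\}$. We claim that $(\mu_{1,1},\mu_{2,1},\bar w,w^+)$ has law

$$g^-_x(\bar w,m)\,g_x^+(w^+,x-\omega m)\;\Pi_{q(x)}(d\bar w,dw^+)\,dm\,dx,\qquad q(x)=P_0((-\infty,x]).\tag{B.2}$$

Here $g_x^-(c,\cdot)$ and $g_x^+(c,\cdot)$ are densities of $\sum c_iY_i$, for $Y_i$ i.i.d. from $P_0$ conditioned on $(-\infty,x]$ and on $(x,\infty)$, respectively.

To prove this, fix the weights and decompose according to the least index $k\notin S$. Replace the variable of integration $X_k$ by $x=\sum w_iX_i$, with Jacobian $1/w_k$. The other locations are still integrated against $P_0$, and are now compared with the fixed number $x$. The density of $X_k$ on $(x,\infty)$ is $1-q(x)$ times its conditional density. After summing over $k$, the set $S$ is thus integrated against the product Bernoulli$(q(x))$ law. Integrating out the locations to the right of $x$ gives the factor $g^+_x(w^+,x-\sum_{i\in S}w_iX_i)$. The locations to the left enter only through $m=\sum_{i\in S}w_iX_i/\omega$, which has density $g_x^-(\bar w,\cdot)$. This proves (B.2).

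*Step 2: removing the conditioning.* An almost surely convergent convex combination $\sum c_iY_i$ of i.i.d. variables with a positive density on an open interval $I$ has a density that is positive almost everywhere on $I$. Indeed, the $k$th partial sum has this property on $(c_1+\cdots+c_k)I$, and the independent remainder tends to zero in probability.

Let $b=\sup\Theta$, and put $\omega^*=(b-x)/(b-m)$, or $\omega^*=1$ if $b=\infty$. By Fubini's theorem, for almost every pair $m<x$ in $\Theta$, both density factors in (B.2) are positive and finite $\Pi_{q(x)}$-almost surely on $\{\omega<\omega^*\}$.

Now $\bar w$ is a function of $G(\cdot\mid\Theta_{1,1})$, and $w^+$ is a function of $G(\cdot\mid\Theta_{1,2})$ and $(\mu_{1,1},\mu_{2,1})$. Neutrality implies that $g_x^-g_x^+\Pi_{q(x)}$ is a product measure for almost every $(x,m)$. The first factor depends only on $\bar w$ and the second only on $w^+$. Dividing by them shows that the restriction of $\Pi_{q(x)}$ to $\{\omega<\omega^*\}$ is a product measure. Let $m\uparrow x$ outside a null set, so that $\omega^*\to1$. We conclude that $\Pi_{q(x)}$ is a product measure for almost every $x$.

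*Step 3: identifying the weights.* By Step 2, along a sequence $q\uparrow1$,

$$\mathbb E_{\Pi_q}[(1-\omega)\chi(1-\omega)\Phi(\bar w)]=\mathbb E_{\Pi_q}[(1-\omega)\chi(1-\omega)]\;\mathbb E_{\Pi_q}\Phi(\bar w)$$

for all bounded continuous $\chi$ on $[0,1]$ and $\Phi$ on $\ell^1$. Write $1-\omega=\sum_iw_i1\{i\notin S\}$ and divide by $1-q$. Given $i\notin S$, the other weights outside $S$ have expected sum at most $1-q$. Dominated convergence gives

$$\mathbb E\sum_iw_i\chi(w_i)\Phi(w^{(i)})=\mathbb E\Big[\sum_iw_i\chi(w_i)\Big]\,\mathbb E\,\Phi(w),$$

where $w^{(i)}$ is obtained from $w$ by deleting $w_i$ and renormalizing.

Thus a size-biased pick is independent of the renormalized remainder, which has the law of $w$. Iterating, the size-biased permutation has i.i.d. stick-breaking fractions. By (P4) and (P2), $G\sim\mathrm{DP}(aP_0)$ for some $a>0$. This proves Theorem 2.

For Corollary 1, suppose that $G$ has an independent SBA. The two halves of the array are independent given $\mu_{1,1}$, so $G$ is barycentrically neutral by Property 1. By Theorem 2 it is a Dirichlet process. Theorem 1(iii) then requires $\alpha(\Theta)=1=\alpha(\Theta_{1,1})$, which contradicts $\alpha(\Theta_{1,2})>0$. $\square$

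## C Proofs for the Results of Section 4

### C.1 The Poisson process and its search tree

Take the Poisson process in (P3), and call $T_i$ the *time* of the atom $X_i$. Call a probability measure $G=\sum g_i\delta_{X_i}$ *admissible* if $g_ie^{T_i}$ is bounded above and away from zero.

The Dirichlet process in (P3) is admissible, since $\int_s^\infty y^{-1}e^{-y}dy=-\log s+O(1)$ as $s\to0$. The law $\mathrm{DP}(\alpha\mid x)$ is obtained from it by rescaling the weights on each side of $x$ and making an absolutely continuous change of probability. It therefore suffices to prove that, almost surely, the conclusions hold for all admissible $G$. Below, constants and the meaning of "large" may depend on the realization, on $G$, and on fixed parameters. The parameters need only range over countable sets.

We index the atoms by binary words. Let $J_\emptyset=\Theta$. Let $(X_v,T_v)$ be the earliest atom in the open interval $J_v$, and let $J_{v0}$ and $J_{v1}$ be the parts of $J_v$ to its left and right. Every atom is $X_v$ for exactly one node $v$. Put

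$$\ell_v=\alpha(J_v),\qquad U_v=\ell_{v0}/\ell_v,\qquad E_{vi}=\ell_{vi}(T_{vi}-T_v).$$

By the strong Markov property and independence over disjoint intervals, the marks $\xi_v=(U_v,E_{v0},E_{v1})$ are i.i.d. Each consists of a uniform and two standard exponential variables, all independent.

Given $t$, write $L=(\log t)^2$. An atom, or its node $v$, is *visible* if $T_v\le t$. A visible node is *contested* if $\min\{T_{v0},T_{v1}\}<T_v+L$.

**Lemma 2.** *Almost surely, the following hold.*

*(a) The number of visible atoms is asymptotic to $at$, and $|X_v|\le C(1+T_v)^{1/\gamma}$ for all $v$.*

*(b) For large $t$, the atoms with time at most $2t$ divide $\Theta$ into intervals whose lengths and $\alpha$-masses exceed $t^{-3}$.*

*(c) For all but finitely many $v$, we have $\ell_v\le T_v^{-4/5}$, and $J_v$ contains at most one atom with time in $(T_v,T_v+T_v^{1/5}]$.*

*(d) For each $\varepsilon>0$ there is $M$ such that, for large $t$, no interval of $\alpha$-mass at most $t^{-1-\varepsilon}$ contains more than $M$ visible atoms.*

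*(e) For large $t$, at most $(\log t)^6$ nodes are contested.*

*(f) For large $k$, every word $v$ of length at most $k$ has $T_v\le e^{5k}/2$.*

*Proof.* Part (a) follows from the strong law and Assumption A.

For (b), the probability that some interval has mass at most $Ct^{-3}$ is $O(1/t)$, and the density of $\alpha$ is bounded. For (d), the expected number of offending sets of $M+1$ atoms is $O(t^{1-\varepsilon M})$. Both estimates persist when the time range is doubled. The Borel–Cantelli lemma along $t=2^j$ gives (b), and gives (d) for $M>1/\varepsilon$.

For (c) and (e) we use the Mecke formula. For an atom at time $s$, the mass $\ell_v$ is stochastically dominated by a sum of two exponential variables with rate $s$, and is independent of the later atoms. The expected number of exceptions to (c) with $T_v\ge1$ is thus at most

$$a\int_1^\infty\big(2e^{-s^{1/5}/2}+s^{-6/5}\big)\,ds<\infty.$$

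The expected number of contested nodes is at most $aL\int_0^t\min\{a,2/s\}\,ds=O((\log t)^3)$. The number itself increases with $t$, so Markov's inequality along $t=2^j$ gives (e).

Finally, $\mathbb E\sum_{|v|=k}(\ell_v/a)^{-1/2}=4^k$. Hence, for large $k$, all words of length at most $k$ have $\ell_v\ge25^{-k}$. Part (c) gives $T_v\le\ell_v^{-5/4}$ with finitely many exceptions, and (f) follows. $\square$

### C.2 Location of the cuts

Let $R_t=\max\{|X_v|:T_v\le2t\}$. Grouping the times into unit intervals and using Lemma 2(a), we have, for fixed $p$ and large $t$,

$$\sum_{T_u\ge s}g_u\,(1+|X_u|+R_t)^p\le t^Ce^{-s},\qquad0\le s\le3t.\tag{C.1}$$

The *leader* of a cell is its earliest atom. A cell led by $X_v$ is contained in $J_v$, since each endpoint of $J_v$ is an earlier atom or an endpoint of $\Theta$. A cell is *clear* if its leader $X_v$ is visible and all its other atoms have time at least $T_v+L$. A cell whose leader is visible and not contested is clear.

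**Lemma 3.** *Fix $\varepsilon>0$. For large $t$, the following hold for every cell $I$, with $m=b_G(I)$.*

*(i) Let $X_v\in I$ with $T_v\le2t$. Suppose that $I$ contains an atom with time $s\le2t$ on one side of $X_v$, and that all its atoms on the other side have time at least $s+L$. Then $m$ lies strictly on the first side.*

*(ii) If $I$ is clear with leader $X_v$, then $|m-X_v|<t^{-3}$. Hence the cut does not separate visible atoms lying on the same side of $X_v$. After two cuts, the cell of $X_v$ contains no other visible atom.*

*(iii) If the leader of $I$ has time in $(t^\varepsilon,t]$, then after one cut its cell is clear.*

*Proof.* We use the identity

$$G(I)(m-X_v)=\sum_{X_u\in I}g_u(X_u-X_v).$$

In (i), the first side contributes at least $C^{-1}e^{-s}t^{-3}$ in absolute value, by Lemma 2(b). The other contributes at most $t^Ce^{-s-L}$, by (C.1). The first quantity is the larger one for large $t$.

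In (ii), the identity and (C.1) give $|m-X_v|\le t^Ce^{-T_v-L}/g_v<t^{-3}$. By Lemma 2(b), no other atom with time at most $2t$ is this close to $X_v$. After the first cut, the cell of $X_v$ is still clear, and its atoms on the side of that cut have times greater than $2t$. If there is a visible atom on the opposite side, (i) places the second cut on that side, within $t^{-3}$ of $X_v$.

In (iii), we may assume that $I$ is not clear. Besides its leader $X_v$, it then contains an atom $X_u$ with $T_u<T_v+L$. Since $T_v^{1/5}\ge2L$, Lemma 2(c) shows that all remaining atoms have time greater than $T_v+2L$. Applying (i) at $X_v$ and at $X_u$ places the cut strictly between them. $\square$

Let $D_v$ be the first level at which $X_v$ leads its cell, and put

$$h(t)=\max\{D_v:T_v\le t\}.$$

Thus $h(t)$ is the first level at which all visible atoms lie in different cells. It is finite. Otherwise an infinite nested sequence of cells would have an intersection $I_\infty$ containing two atoms. Their barycenters would converge to $b_G(I_\infty)$, which is interior to $I_\infty$, and some cut would divide $I_\infty$.

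The main step is the following result, proved in the next two subsections.

**Proposition 1.** *Almost surely, for all admissible $G$, $h(t)/\log t\to1/\rho$.*

### C.3 The upper bound in Proposition 1

Of the two children of a node, call the one with the earlier time the *elder* and the other the *younger*. Put $c_u=1$ if $u$ is an elder child and $c_u=2$ otherwise. Given $U_v$, the child $v0$ is the elder with probability $U_v$. Therefore

$$\psi(z,s):=\mathbb E\sum_{i=0,1}z^{c_{vi}}\Big(\frac{\ell_{vi}}{\ell_v}\Big)^s=2\int_0^1y^s\big(yz+(1-y)z^2\big)\,dy=\frac{2z}{s+2}+\frac{2z^2}{(s+1)(s+2)}.$$

The positive root of $\psi(z,s)=1$ is the function $z(s)$ in (2).

For $\delta>0$, call $v$ *spaced* if $T_v,T_{v0},T_{v1}$ differ pairwise by at least $\delta/\ell_v$. This depends only on $\xi_v$, and its probability tends to one as $\delta\downarrow0$. Put $c^\delta_{vi}=c_{vi}$ if $v$ is spaced, and $c_{vi}^\delta=3$ otherwise. Let $C_u$ and $C^\delta_u$ be the sums of $c$ and $c^\delta$ along the path from the root to $u$, with the root excluded.

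**Lemma 4.** *Fix $\varepsilon\in(0,1/4)$ and $\delta>0$. For large $t$, every visible $u$ satisfies*

$$D_u\le h(2t^\varepsilon)+2+C_u^\delta.$$

*Proof.* Let $v_0,\ldots,v_r=u$ be the path from the root. Before level $D_u$, the cell of $X_u$ is led by some $X_{v_j}$ with $j<r$. Let $n_j$ be the number of levels at which it is led by $X_{v_j}$, so that $D_u=\sum_{j<r}n_j$.

At level $h(2t^\varepsilon)$, the cell of $X_u$ contains at most one atom with time at most $2t^\varepsilon$. If its leader has time at most $t^\varepsilon$, it is clear. By Lemma 3(ii), the indices with $T_{v_j}\le t^\varepsilon$ contribute at most $h(2t^\varepsilon)+2$ to the sum.

Now suppose that $T_{v_j}>t^\varepsilon$. Lemma 3(ii) and (iii) give $n_j\le3$. If $v_j$ is spaced, then $\delta/\ell_{v_j}\ge L$ by Lemma 2(c). Every cell that it leads is then clear, so $n_j\le2$. Hence $n_j\le c^\delta_{v_{j+1}}$, unless $v_j$ is spaced, $v_{j+1}$ is its elder child, and $n_j=2$.

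In this remaining case, consider the first cell of $X_u$ led by $X_{v_j}$. If it contained $X_{v_{j+1}}$, Lemma 3(i) and (ii) would place the cut between $X_{v_j}$ and $X_u$, giving $n_j=1$. So it does not contain $X_{v_{j+1}}$. It follows that $j+1<r$ and $n_{j+1}=0\le c^\delta_{v_{j+2}}-1$. The excess of one at $j$ is offset at $j+1$, and summing over $j$ proves the lemma. $\square$

Take $s=s^*$ and $1<z<z(s)$, so that $\psi(z,s)<1$. For small $\delta$, the same expectation with $c^\delta$ in place of $c$ is some $\psi_\delta<1$. Independence of the marks gives

$$\mathbb E\sum_uz^{C_u^\delta}(\ell_u/a)^s=\sum_{k\ge0}\psi_\delta^k<\infty.$$

So, almost surely, $C^\delta_u\log z\le s\log(1/\ell_u)+O(1)$ uniformly in $u$.

By Lemma 2(d), the path to a visible node has at most $M$ nodes with $\ell_v\le t^{-1-\varepsilon}$. Each of them adds at most three to $C^\delta_u$. Lemma 4 now gives

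$$h(t)\le h(t^{2\varepsilon})+(1+\varepsilon)\frac{s}{\log z}\log t+O(1).$$

Iterating until the argument falls below a fixed threshold yields

$$\limsup_{t\to\infty}\frac{h(t)}{\log t}\le\frac{1+\varepsilon}{1-2\varepsilon}\cdot\frac{s}{\log z}.$$

Letting $\varepsilon\downarrow0$ and $z\uparrow z(s^*)$ gives the upper bound $1/\rho$. $\square$

### C.4 The lower bound in Proposition 1

*Step 1: long paths in the tree.* The function $z$ is concave and strictly increasing, so $\log z$ is strictly concave. Hence $s(\log z)'(s)>\log z(s)$ for $1<s<s^*$, and $(\log z)'(s^*)=\rho$. Fix $s\in(1,s^*)$, write $z=z(s)$, and define a probability law $Q$ for a pair $(c,y)$ by

$$\mathbb E_Q\,\Phi(c,y)=\mathbb E\sum_{i=0,1}z^{c_i}(\ell_i/a)^s\,\Phi\big(c_i,\log(a/\ell_i)\big).$$

Let $\bar c$ and $\bar y$ be its means. Differentiating $\psi(z(s),s)=1$ gives $\bar y/\bar c=(\log z)'(s)$. In particular, $s\bar y-\bar c\log z>0$.

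Fix $\varepsilon\in(0,1/4)$, and consider the words $u$ of length $r$ with

$$C_u\ge r(\bar c-\varepsilon),\qquad\log(a/\ell_u)\le r(\bar y+\varepsilon).$$

With $(c^{(j)},y^{(j)})$, $j\le r$, i.i.d. from $Q$, their expected number is

$$\mathbb E_Q\Big[e^{\sum_j(sy^{(j)}-c^{(j)}\log z)};\ \sum_jc^{(j)}\ge r(\bar c-\varepsilon),\ \sum_jy^{(j)}\le r(\bar y+\varepsilon)\Big].$$

This tends to infinity by the law of large numbers. Fix $r$ for which it exceeds two. Require in addition that all strict ancestors of $u$ be spaced, and that $E_v\le1/\delta$ along the path. By monotone convergence, the expected number still exceeds one for small $\delta$.

Repeating this selection in blocks of $r$ generations defines a Galton–Watson process, because different blocks use disjoint sets of marks. It is supercritical. Call a node $w$ *fertile* if the process started at $w$ survives. A fertile node starts an infinite path $w=u_0,u_1,\ldots$ of spaced nodes such that, for every multiple $k$ of $r$,

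$$C_{u_k}-C_w\ge k(\bar c-\varepsilon),\qquad T_{u_k}\le T_w+\frac{k}{\delta\ell_w}\,e^{k(\bar y+\varepsilon)}.\tag{C.2}$$

*Step 2: a fertile interval that earlier cuts leave intact.* The atoms with time at most $\tau$ divide $\Theta$ into about $a\tau$ intervals $J_w$. Given these atoms, the marks in the corresponding subtrees are independent copies of the original marks. By Chebyshev's inequality and the Borel–Cantelli lemma, a fixed positive fraction of these nodes $w$ is fertile for all large $\tau=2^j$.

Choose such a $\tau$ in $(t^\varepsilon/2,t^\varepsilon]$. By Lemma 2(b) and (c), all these nodes satisfy

$$\tau^{-3}\le\ell_w\le\tau^{-4/5}\le\delta/L,\qquad T_w\le\tau^4\le t.\tag{C.3}$$

At levels up to $h(t)$, at most $(\log t)^6(h(t)+1)$ cells are led by contested nodes. By the upper bound, this number is $O((\log t)^7)=o(\tau)$. We may therefore choose a fertile $w$ such that $J_w$ contains none of their barycenters.

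Call a visible node $v$ *intact* if its cell at level $D_v$ contains all visible atoms of $J_v$. We claim that $w$ is intact. Before level $D_w\le h(t)$, the cell of $X_w$ has a visible leader outside $J_w$. If this leader is contested, the cut misses $J_w$ by our choice. Otherwise the cell is clear, and by Lemma 3(ii) the cut does not separate the visible atoms of $J_w$. This proves the claim.

*Step 3: following the path.* Let $v$ be intact and spaced, with $\ell_v\le\delta/L$, and let $u$ be a visible child of $v$. Then the elder child is visible. By Lemma 3(i) and (ii), the level $D_v$ cell of $X_v$ is cut on the elder's side, within $t^{-3}$ of $X_v$. So the elder is intact and first leads a cell at level $D_v+1$.

The visible atoms on the younger's side stay with $X_v$ after this cut. By Lemma 3(ii), the next cut detaches them all together. Whichever child $u$ is, it is intact and $D_u=D_v+c_u$.

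Let $k$ be the largest multiple of $r$ with $k(\bar y+\varepsilon)\le(1-4\varepsilon)\log t$. By (C.2) and (C.3),

$$T_{u_k}\le t^{4\varepsilon}+O(t^{1-\varepsilon}\log t)\le t.$$

Induction along the path gives $h(t)\ge D_{u_k}\ge k(\bar c-\varepsilon)$. Therefore

$$\liminf_{t\to\infty}\frac{h(t)}{\log t}\ge(1-4\varepsilon)\,\frac{\bar c-\varepsilon}{\bar y+\varepsilon}.$$

Letting $\varepsilon\downarrow0$ and then $s\uparrow s^*$ gives the lower bound $1/\rho$. $\square$

### C.5 Proof of Theorem 3 and Corollary 2

Let $t=t(n)$ be the earliest time of an atom that does not lead its level $n$ cell. Then $t\to\infty$ and $h(t/2)\le n<h(t)$. Proposition 1 gives $\log t\sim\rho n$.

The map sending each point to the barycenter of its cell is nondecreasing, so it is an optimal transport map. Thus

$$W_p^p(G,G^{(n)})=\sum_l\int_{\Theta_{n,l}}|\theta-b_G(\Theta_{n,l})|^p\,dG(\theta).$$

The atom with time $t$ and the leader of its cell are more than $t^{-3}$ apart. One of them is at distance at least $t^{-3}/2$ from the barycenter. Hence $W_p^p\ge C^{-1}t^{-3p}e^{-t}$.

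Conversely, Jensen's inequality gives $\int_I|\theta-b_G(I)|^pdG\le2^p\int_I|\theta-y|^pdG$ for every $y$. Take $y$ to be the leader of $I$ if its time is less than $t$, and $y=0$ otherwise. Only atoms with time at least $t$ then contribute, and (C.1) gives $W_p^p\le2^pt^Ce^{-t}$. So $p\log(1/W_p)=t+O(\log t)$, which proves Theorem 3.

For Corollary 2, condition on $G$ and the Poisson process. A sample of size $N$ misses some atom with time at most $\frac12\log N$ with probability $O(\log N)\,e^{-\sqrt N/C}$. By (C.1), it contains an atom with time greater than $3\log N$ with probability at most $N^{-2}(\log N)^C$. Both bounds are summable. Almost surely, for large $N$,

$$h(\tfrac12\log N)\le n_N\le h(3\log N),$$

and Proposition 1 applies. $\square$

### C.6 Proof of Theorem 4

Let $Z_n(t)$ be the number of level $n$ cells containing a visible atom. Equivalently, it is the number of visible $u$ with $D_u\le n$. By admissibility and (C.1), the count in the theorem lies between $Z_n(t_n/2)$ and $Z_n(2t_n)$ for large $n$.

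*Upper bound.* Starting from a given cell, count the cells $k$ levels below it that contain a visible atom and are reached by cutting only clear cells. Let $A_k$ be the maximum of this count over all starting cells.

Follow the leader of a clear cell through two cuts. The piece detached by the first cut contributes at most $A_{k-1}$, and the piece detached by the second at most $A_{k-2}$. By Lemma 3(ii), the remaining piece contains only one visible atom. Hence $A_k\le A_{k-1}+A_{k-2}+1$. Since $A_0\le1$ and $A_1\le2$, we get $A_k=O(\varphi^k)$, uniformly in large $t$.

A cell that contains a visible atom and is not clear has a contested leader. By Lemma 2(e), there are at most $n(\log t)^6$ such cells at levels below $n$. Every cell counted by $Z_n(t)$ is reached, by cutting only clear cells, from the root or from a child of one of these. Therefore

$$Z_n(t)\le C\big(1+2n(\log t)^6\big)\varphi^n.$$

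Since $\log\log t_n=o(n)$, this gives $Z_n(2t_n)\le\varphi^{n+o(n)}$.

*Lower bound.* Describe nodes by words in the letters "elder" and "younger". The words with $C_u=k$ correspond to the compositions of $k$ into ones and twos. There are at least $\varphi^{k-1}$ of them, each of length at most $k$.

Fix $\varepsilon\in(0,1/4)$, and choose $\delta$ so that a node fails to be spaced with probability less than $\varepsilon/2$. The marks met along a given word are i.i.d. The probability that more than $\varepsilon k$ of the ancestors fail to be spaced is thus exponentially small in $k$, uniformly in the word. Apply Markov's inequality to the fraction of words for which this happens, and then the Borel–Cantelli lemma. For large $k$, at least $\varphi^{k-1}/2$ of these nodes have $C_u^\delta\le(1+2\varepsilon)k$.

By Lemma 2(f), they are all visible for $t=e^{5k}/2$. Lemma 4 and Proposition 1 show that, for large $k$, they satisfy $D_u\le(1+\kappa\varepsilon)k$, where $\kappa=3+5/\rho$. Taking $k=\lfloor n/(1+\kappa\varepsilon)\rfloor$ gives $Z_n(t_n/2)\ge\varphi^{k-1}/2$. Letting $\varepsilon\downarrow0$ completes the proof. $\square$
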